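# WHICH NON-BAYESIAN UPDATERS LEARN?

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper starts from the model of Epstein, Noor and Sandroni [11] (henceforth ENS) and answers the question: *Which updating rules learn the truth?*

Bayes' Rule does, provided that the truth is absolutely continuous with respect to initial beliefs (Blackwell and Dubins [5], Kalai and Lehrer [14]). ENS showed that it is not the only one. Their agent combines her prior, with weight $\gamma$, and its Bayesian update, with weight $1-\gamma$. Given finitely many i.i.d. parameters, she learns almost surely if she underreacts ($0\le\gamma<1$), and she can fail to learn if she overreacts strongly ($\gamma<-1$). ENS do not settle the intermediate range, and they ask whether an overreacting agent can survive in a market. Behind both issues lies a more basic one: what property of a rule is responsible for learning?

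We identify that property for all continuous rules that are unaffected by relabeling parameters, by duplicating them, or by adding pure noise to signals. No functional form, monotonicity or differentiability is assumed. The answer is a single inequality. *Whenever Bayes' Rule would multiply the probability of a parameter by $x$, the rule must multiply it by at least $e^{c(1-1/x)}$, for some fixed $c>0$.* A rule learns whenever the prior gives positive weight to the true process if and only if it satisfies this inequality. If only finite parameter spaces are considered, exactly one further family learns: the rules that raise the likelihood to a power above one. If only absolute continuity is assumed, Bayes' Rule alone learns.

The same conditions govern market selection. A rule that learns in all finite problems also survives in them, against any opponents. Every other rule has a finite, correctly specified problem in which, with positive probability, it errs in a positive fraction of periods and is driven out by a Bayesian. For the ENS rule we find the exact degree of overreaction compatible with learning and survival. Underreaction turns out to be neither necessary nor sufficient for either.

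Earlier results concern particular rules or particular environments. For the ENS rule with $0\le\gamma<1$, Orseau, Lattimore and Legg [17] give a pathwise bound on forecast losses and Massari [15] proves survival against a Bayesian, so learning and survival are known in that case. The same rule is studied under misspecification in [4, 8, 15]. Cripps [10] axiomatizes rules that are reparametrizations of Bayes' Rule. Bohren and Hauser [7] and Frick, Iijima and Ishii [12] give criteria for the stability of limit beliefs in a given environment. To our knowledge, the rules that learn in every environment have not been characterized before.

Section 2 states the results and Section 3 proves them.

## 2. LEARNING WITH GENERAL UPDATING RULES

Signals $s_1,s_2,\dots$ lie in a finite set $S$. A *model* consists of a measurable parameter space $\Theta$, a prior $\mu_0$ and, for each history $s_1^t$, forecasts $\ell_t(\cdot\mid\theta)$ of the next signal, measurable in $\theta$. Each $\theta$ thus defines a law $P_\theta$ on $S^\infty$. The model is *i.i.d.* if $\ell_t$ depends on neither the date nor the history.

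Overreaction in the sense of ENS yields nonnegative probabilities only if signals are not too informative. To cover it, fix $L\in(1,\infty]$ throughout, and call a set of numbers *narrow* if it lies in an interval $[u,v]$ with $0<u\le v<Lu$. We consider models in which $\{\ell_t(s\mid\theta):\theta\in\Theta\}$ is narrow for every history and every $s$. When $L=\infty$ and $\Theta$ is finite, this says only that forecasts have full support.

An agent with beliefs $\mu_t$ forecasts $m_t=\int\ell_t(\cdot\mid\theta)\,d\mu_t$. After $s_{t+1}$, the *Bayes factor* of $\theta$ is

$$x_{t+1}(\theta)=\frac{\ell_t(s_{t+1}\mid\theta)}{m_t(s_{t+1})}.\tag{2.1}$$

Its distribution under $\mu_t$, denoted $F_{t+1}$, has mean one. Call a pair $(x,F)$ *admissible* if $F$ is a distribution with mean one and $\{x\}\cup\operatorname{supp}F$ is narrow. A *rule* is a strictly positive, continuous function $\Phi$ on admissible pairs with $\int\Phi(x,F)\,dF(x)=1$. Continuity means that $\Phi(x_n,F_n)\to\Phi(x,F)$ whenever $x_n\to x$ and $F_n\to F$ weakly, with supports in a common compact subset of $(1/L,L)$. Beliefs evolve by

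$$d\mu_{t+1}(\theta)=\Phi\big(x_{t+1}(\theta),F_{t+1}\big)\,d\mu_t(\theta).\tag{2.2}$$

Thus the treatment of a parameter may depend in any continuous way on how well it predicted the signal and on how well its rivals did. It may not depend on labels, on how the prior is divided among identical parameters, or on a common factor in the likelihoods. Base-rate neglect, the sample-bias of ENS and time-varying rules fall outside (2.2).

Bayes' Rule is $\Phi(x,F)=x$. The *prior-bias rule* of ENS and the *power rule* (see Grether [13]) are, respectively,

$$\Phi(x,F)=\gamma+(1-\gamma)x\qquad\text{and}\qquad\Phi(x,F)=\frac{x^a}{\int z^a\,dF(z)}.\tag{2.3}$$

In the former we take $\gamma<1$, and positivity requires $\gamma+(1-\gamma)/L\ge0$.

### 2.1. The Rules that Learn

A *problem* is a model together with a true law $P^*$ on $S^\infty$. We distinguish three nested classes. A problem

- is *absolutely continuous* if $P^*\ll\int P_\theta\,d\mu_0$;
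- has a *grain of truth* if $P^*=P_{\theta^*}$ for some $\theta^*$ with $\mu_0(\theta^*)>0$;
- is *finite* if it has a grain of truth and $\Theta$ is finite.

Let $p_t$ be the true conditional law of $s_{t+1}$, and let $d_t=\frac12\sum_s|m_t(s)-p_t(s)|$ be the forecast error. The rule *learns* in a problem if $d_t\to0$ $P^*$-a.s.

Say that a rule satisfies the *learning inequality* if there is $c>0$ such that

$$\Phi(x,F)\ \ge\ e^{c(1-1/x)}\qquad\text{for all admissible }(x,F).\tag{2.4}$$

**Theorem 2.1.** *(a) A rule learns in every finite problem if and only if it satisfies the learning inequality or is a power rule with $a>1$.*

*(b) A rule learns in every problem with a grain of truth if and only if it satisfies the learning inequality.*

*(c) A rule learns in every absolutely continuous problem if and only if it is Bayes' Rule.*

Inequality (2.4) guarantees a reward for predicting better than the agent and limits the penalty for predicting worse. At $x=1$ it says that a parameter that predicted exactly as well as the agent loses no weight. Since $\log x\ge1-1/x$, the inequality holds for power rules with $0<a\le1$ and for prior-bias rules with $0\le\gamma<1$.

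It matters that $c$ does not depend on $F$. Suppose that the weight on the prior varies with the strength of the signal, so that $\Phi=\gamma(F)+(1-\gamma(F))x$. The two sides of (2.4) agree at $x=1$, so the inequality forces their slopes to agree there, that is, $1-\gamma(F)=c$. Hence *every* nonconstant $\gamma(\cdot)$ fails in some finite problem. ENS give one example of failure with a signal-dependent weight.

The exception in (a) is fragile. Bayes' Rule and a power rule with $a>1$ both learn in all finite problems. A proper mixture of the two does not, because it is not a power rule and has $\Phi(1,F)<1$ for nondegenerate $F$.

Sufficiency in the theorem is a martingale argument, as in ENS. The main work is necessity in (a). When (2.4) fails, a population of false parameters can gain weight collectively, at the expense of the truth, by spreading its bets. But doing so concentrates the weight on ever fewer members, so a finite population soon has nothing left to spread. This is what saves the power rules. Under any other rule, the winners can subsidize the losers. Because they control $m_t$ and $F_{t+1}$, they can arrange that a certain false forecast earns more than the true one. Alternating the two maneuvers keeps the truth out forever. In this construction the truth is i.i.d., but the false parameters depend on history. We do not characterize the general rules that learn in all finite i.i.d. problems.

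### 2.2. Prior-Bias and Other Separable Rules

Call a rule *separable* if $\Phi(x,F)=\varphi(x)/\int\varphi\,dF$, where $\varphi$ is positive and continuous on $(1/L,L)$ and $\varphi(1)=1$. Both rules in (2.3) are separable. For such rules the learning inequality is necessary even if all parameters are i.i.d., provided that a continuum of signals is allowed. In that case $\ell$ is a density and $d_t$ is total variation distance.

**Theorem 2.2.** *(a) A separable rule satisfies (2.4) with constant $c$ if and only if*

$$e^{c(1-1/x)}\ \le\ \varphi(x)\ \le\ 1+c(x-1)\qquad\text{for all }x\in(1/L,L).\tag{2.5}$$

*(b) Allow a continuum of signals. A separable rule learns in every i.i.d. problem with a grain of truth if and only if (2.5) holds for some $c>0$.*

*(c) Let $L<\infty$. The prior-bias rule satisfies the learning inequality if and only if*

$$\gamma+\frac{1-\gamma}{L}\ \ge\ e^{-(1-\gamma)(L-1)}.\tag{2.6}$$

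*If (2.6) fails, there is an i.i.d. problem with two signals and two parameters, both with positive prior weight, in which forecasts converge to those of the false parameter with positive probability.*

The upper bound in (2.5) is the prior-bias rule with $\gamma=1-c$. The linear formula of ENS is therefore the upper boundary for all separable rules that satisfy the learning inequality.

Condition (2.6) has the form $\gamma\ge\gamma^*(L)$, where $-1<\gamma^*(L)<0$. For example, $\gamma^*(2)\approx-0.59$. The threshold tends to $0$ as $L\to\infty$. As $L\to1$ it tends to $-1$, the value that appears in the first example of ENS.

Underreaction by itself does not ensure learning. Let the agent take a power mean of her prior and its Bayesian update, so that $\varphi(x)=(\gamma+(1-\gamma)x^\rho)^{1/\rho}$ with $0<\gamma<1$. For every $\rho$, all odds move in the Bayesian direction by less than the Bayesian amount. Condition (2.5) holds for $-1\le\rho\le1$, a range that also appears in the social learning results of Molavi, Tahbaz-Salehi and Jadbabaie [16]. But for every $\rho>1$ the upper bound is violated, and the rule fails in some finite problem.

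For a last illustration, let $L=\infty$. An agent who caps Bayes factors, $\varphi(x)=\min\{x,b\}$ with $b>1$, learns in all finite problems if and only if $b\ge e$. An agent who puts any floor under them, $\varphi(x)=\max\{x,b\}$ with $0<b<1$, does not.

### 2.3. Survival in Markets

Let $Q$ be the law on $S^\infty$ whose one-step conditionals are the forecasts $m_t$. Following the market selection literature, let the agent trade as an expected utility maximizer with beliefs $Q$.

An *economy* has complete markets, finitely many traders with positive wealth and a common discount factor, and an aggregate endowment bounded above and away from zero. Utilities are strictly increasing, strictly concave and continuously differentiable, with infinite marginal utility at zero. Each trader's beliefs $Q^j$ give positive probability to every finite history. We use only the equilibrium first-order conditions (Sandroni [18], Blume and Easley [6]). They link the agent's consumption $C_t$ to that of trader $j$ by

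$$\frac{u'(C_t)}{u_j'(C^j_t)}=\kappa_j\,\frac{Q^j(s_1^t)}{Q(s_1^t)},\tag{2.7}$$

for constants $\kappa_j>0$. The agent *survives* on a path if $\liminf C_t>0$ and *vanishes* if $C_t\to0$.

**Theorem 2.3.** *(a) Suppose that the rule satisfies (2.4) and the problem has a grain of truth, or that the rule is a power rule with $a>1$ and the problem is finite. Then $P^*\ll Q$, and the agent survives $P^*$-a.s. in every economy. In the first case, moreover,*

$$P^*\Big(\sum_{t\ge0}d_t^2\ge n\Big)\ \le\ \frac1c\,\sqrt{\frac8n}\ \log\frac1{\mu_0(\theta^*)}\qquad\text{for all }n>0.\tag{2.8}$$

*(b) For every other rule there is a finite problem, with $P^*$ i.i.d., in which the following hold together with positive probability: $\liminf\frac1t\sum_{r<t}d_r>0$; the ratio $Q(s_1^t)/P^*(s_1^t)$ tends to zero exponentially; and the agent vanishes in every economy containing a Bayesian with the same model.*

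*(c) For a power rule with $a>1$, the conclusions of (b) hold almost surely in a problem with a grain of truth and countable $\Theta$.*

So there is no middle ground. A rule whose average error tends to zero in all finite problems also merges with the truth in them, in the sense of [5], and survives even against traders who know $P^*$. The bound (2.8) is independent of the false parameters and of the signal space.

Together with Theorem 2.2(c), this answers the question of ENS about overreaction. An overreacting agent survives almost surely in all finite problems and all economies if and only if $\gamma\ge\gamma^*(L)$.

## 3. PROOFS

Write $E^*$ for expectation under $P^*$, $\mathcal S_t$ for the information at date $t$, and $\Lambda_t=Q(s_1^t)/P^*(s_1^t)$. We use three known facts.

- If $S$ is finite and $P^*\ll Q$, then $\sup_A|Q(A\mid\mathcal S_t)-P^*(A\mid\mathcal S_t)|\to0$ $P^*$-a.s. (Blackwell and Dubins [5]).
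- If $(X_t)$ is a nonnegative martingale, then $\sum(X_{t+1}-X_t)^2<\infty$ a.s. (Austin [2]). For adapted $(v_t)$, the series $\sum v_t(X_{t+1}-X_t)$ converges a.s. on $\{\sup|v_t|<\infty\}$ (Burkholder [9]).
- A random walk with bounded i.i.d. steps of positive mean tends to infinity a.s., and with positive probability it never falls below its starting point.

The proof of Theorem 2.1 rests on three lemmas.

**Lemma 3.1.** *Under either hypothesis of Theorem 2.3(a), $\Lambda_t$ has a finite positive limit $P^*$-a.s., and $P^*\ll Q$. Under the first hypothesis (2.8) holds, also with a continuum of signals.*

**Proof.** Let $y_t=1/x_t(\theta^*)$. Then $\Lambda_t=y_1\cdots y_t$ and $E^*[y_{t+1}\mid\mathcal S_t]=1$.

*Claim 1:* $\sum(y_t-1)$ and $\sum(y_t-1)^2$ converge a.s.

Under (2.4),
$$0\ge\log\mu_t(\theta^*)\ge\log\mu_0(\theta^*)+c\sum_{r\le t}(1-y_r).$$
Put $b=c^{-1}\log(1/\mu_0(\theta^*))$. Then $X_t=b+\sum_{r\le t}(y_r-1)$ is a nonnegative martingale, which gives the claim.

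For a power rule, consider the nonnegative martingales $R_t(\theta)=P_\theta(s_1^t)/P^*(s_1^t)$. We have $\mu_t(\theta)/\mu_t(\theta^*)=R_t(\theta)^a\mu_0(\theta)/\mu_0(\theta^*)$, and

$$y_{t+1}-1=\sum_\theta\frac{\mu_t(\theta)}{R_t(\theta)}\big(R_{t+1}(\theta)-R_t(\theta)\big),\qquad\frac{\mu_t(\theta)}{R_t(\theta)}\le\frac{\mu_0(\theta)}{\mu_0(\theta^*)}R_t(\theta)^{a-1}.$$

Because $a>1$, the coefficients are a.s. bounded in $t$. Since $\Theta$ is finite, the claim follows from the theorems of Austin and Burkholder.

Now $\log y=(y-1)+O((y-1)^2)$ near $1$, so $\log\Lambda_t$ converges a.s. For $\epsilon>0$, the inequality $P^*(A\cap\{\inf_t\Lambda_t\ge\epsilon\})\le Q(A)/\epsilon$ holds for all $A\in\bigcup_t\mathcal S_t$, and hence for all events. Therefore $P^*\ll Q$.

*Claim 2:* (2.4) implies (2.8).

Note that $E^*[(1-y_{t+1})^+\mid\mathcal S_t]=d_t$ and that $e^v\ge1+v+\frac12(v^+)^2$ for all $v$. For $\lambda>0$, Jensen's inequality then gives
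$$E^*[e^{\lambda(1-y_{t+1})}\mid\mathcal S_t]\ge1+\tfrac12\lambda^2d_t^2.$$
Thus $e^{-\lambda X_t}/\prod_{r<t}(1+\frac12\lambda^2d_r^2)$ is a submartingale. Let $D=\sum_td_t^2$. Since $X_t\ge0$, bounded convergence yields
$$1-\lambda b\le e^{-\lambda b}\le E^*\big[(1+\tfrac12\lambda^2D)^{-1}\big].$$
For $\lambda=\sqrt{2/n}$ the right side is at most $1-\frac12P^*(D\ge n)$, which proves (2.8). Finiteness of $S$ was not used. ∎

Call $F$ *simple* if it is the empirical distribution of a finite list of numbers with mean one. Every admissible $(x,F)$ is a limit of admissible pairs $(x,F_k)$ with $F_k$ simple: average the quantile function of $F$ over $k$ equal intervals. By repeating entries, finitely many simple distributions can be written as lists of the same length.

**Definition 3.2.** *A **scheme** is a finite list $(\lambda_r,x_r,F_r)$, where each $(x_r,F_r)$ is admissible, $F_r$ is simple, $\lambda_r>0$ and $\sum\lambda_r=\sum\lambda_rx_r=1$. A **deviation** from it is a list $(x_r')$ such that $\sum\lambda_rx'_r=1$ and each set $\{x_r,x_r'\}\cup\operatorname{supp}F_r$ is narrow.*

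A scheme describes a one-period experiment. Write $F_r$ as the list $(z_{r,j})$, with $j$ in the group $\mathbb Z_k$ of integers modulo $k$. On signals $(r,i)$, $i\in\mathbb Z_k$, define the probability vectors

$$p(r,i)=\frac{\lambda_rx_r}k,\qquad q_j(r,i)=\frac{\lambda_rz_{r,i+j}}k,\qquad q'(r,i)=\frac{\lambda_rx'_r}k.\tag{3.1}$$

Regard $p$ as the truth. If beliefs give weight $1/k$ to each $q_j$, then the agent forecasts $\lambda_r/k$. After $(r,i)$ the Bayes factors have distribution $F_r$, and those of $p$ and $q'$ are $x_r$ and $x_r'$.

**Lemma 3.3.** *(i) If there is no $c\ge0$ for which (2.4) holds, then some scheme satisfies*
$$\sum_r\lambda_rx_r\log\Phi(x_r,F_r)<0.\tag{3.2}$$

*(ii) If $\Phi$ is not a power rule for any real $a$, then some scheme and deviation satisfy*
$$\sum_r\lambda_rx_r\big[\log\Phi(x'_r,F_r)-\log\Phi(x_r,F_r)\big]>0.\tag{3.3}$$

Part (ii) is a variant of the classical fact that the logarithm is the only local proper scoring rule (Aczél and Pfanzagl [1]).

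**Proof.** (i) Suppose that no scheme satisfies (3.2). Take admissible $(x,F)$ and $(y,G)$ with $F,G$ simple and $x<1<y$. They form a scheme with weights $\frac{y-1}{y-x}$ and $\frac{1-x}{y-x}$. Hence

$$\frac{x\log\Phi(x,F)}{x-1}\le\frac{y\log\Phi(y,G)}{y-1}.$$

Choose a real $c$ between the supremum of the left side and the infimum of the right side. Then $x\log\Phi(x,F)\ge c(x-1)$ for simple $F$ and $x\ne1$. By continuity, the inequality in (2.4) holds at all admissible pairs. For nondegenerate $F$, Jensen's inequality gives

$$0\ge\int\log\Phi(x,F)\,dF\ge c\Big(1-\int x^{-1}dF\Big),\qquad\text{where }\int x^{-1}dF>1.\tag{3.4}$$

So $c\ge0$, contrary to the hypothesis.

(ii) Suppose that (3.3) never holds. Let $F,G$ be simple, and put $f=\log\Phi(\cdot,F)$ and $g=\log\Phi(\cdot,G)$. Each is defined on an open interval. Given $x$ and $y$ in these intervals, form a scheme from $(x,F)$, $(y,G)$ and $(z,\delta_1)$, with weights $\lambda,\lambda,1-2\lambda$. Here $\delta_1$ is the point mass at $1$ and $z=(1-\lambda x-\lambda y)/(1-2\lambda)$, so the third pair is admissible for small $\lambda$. For small $|h|$, the list $(x+h,y-h,z)$ is a deviation. Therefore

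$$x\,[f(x+h)-f(x)]+y\,[g(y-h)-g(y)]\le0.\tag{3.5}$$

Taking $(y,G)=(x,F)$ gives $f(x+h)+f(x-h)\le2f(x)$ for every $x$ and all small $h$. It follows that $f$ is concave. Otherwise $f$ minus one of its chords would have a negative interior minimum, and the inequality would fail at the leftmost minimizer.

Thus $f$ and $g$ are locally absolutely continuous. At points of differentiability, (3.5) with $h$ of both signs gives $xf'(x)=yg'(y)$. Hence there is one constant $a$ such that, for every simple $F$, $xf'(x)=a$ almost everywhere. So $\Phi(x,F)$ is proportional to $x^a$. By normalization and continuity, $\Phi$ is a power rule. ∎

**Lemma 3.4.** *Suppose that the rule neither satisfies the learning inequality nor is a power rule with $a>1$. Then there is a finite problem in which $P^*$ is i.i.d., the forecasts $\ell_t(\cdot\mid\theta)$ take finitely many values, and $\liminf\frac1t\sum_{r<t}d_r>0$ with positive probability.*

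**Proof.** Fix $\eta\in(0,1)$ with $\frac{1+\eta}{1-\eta}<L$. In the *coin problem*, the true parameter is a fair coin and the only other parameter $\theta$ is a coin with bias $(1+\eta)/2$. There $d_t=\eta\mu_t(\theta)/2$. If $\inf_t\mu_t(\theta)>0$ with positive probability for some prior with full support, we are done. So assume that

$$\inf_t\mu_t(\theta)=0\ \text{ a.s. in the coin problem, for every prior with full support.}\tag{3.6}$$

This excludes (2.4) with $c=0$, under which beliefs never change. It also excludes power rules with $a\le0$. Power rules with $0<a\le1$ satisfy the learning inequality. Hence Lemma 3.3 provides a scheme $A$ satisfying (3.2), and a scheme $B$ with a deviation satisfying (3.3). Use the same $k$ for both.

**Signals and parameters.** A signal has three coordinates: a signal of $A$, a signal of $B$ and a coin toss. Under $\theta^*$ they are independent of each other and over time, with laws $p^A$, $p^B$ as in (3.1) and the fair coin. There are $N$ false parameters, with $N$ chosen below, and the prior is uniform.

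In each period, false parameters depart from the truth in at most one coordinate, the same for all of them. Their forecast is the product of the true laws of the other two coordinates and one of $q^A_j$, $q^B_j$, $q'$ (the deviation from $B$) or the biased coin. A parameter that makes the true forecast is said to *copy*.

Only finitely many sets of likelihoods arise, and each is narrow. So there is $L'<L$ such that, in every pair $(x,F)$ that arises, including those of the schemes and the deviation, all ratios of points in $\{x\}\cup\operatorname{supp}F$ are at most $L'$. The admissible pairs with this property form a compact set. Choose $M>0$ with $|\log\Phi|\le M/2$ on it. Define

$$w_t(\theta)=\frac{\mu_t(\theta)}{\mu_t(\theta^*)},\qquad W_t=\sum_{\theta\in\Theta}w_t(\theta)=\frac1{\mu_t(\theta^*)},\qquad V_t=\min_{\theta\ne\theta^*}\log w_t(\theta).$$

Each $\log w_t(\theta)$ changes by at most $M$ per period, and it does not change when $\theta$ copies.

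**The two maneuvers.** By (3.2) and (3.3), for small $\beta>0$ both of the following functions of the signal have positive mean under the truth:

$$\begin{aligned}\xi(s)&=-\log\Phi(x_r,F_r)-\beta&&\text{(scheme $A$)},\\ \zeta(s)&=\log\Phi(x_r',F_r)-\log\Phi(x_r,F_r)-\beta&&\text{(scheme $B$)}.\end{aligned}$$

Here $r$ is read from the corresponding coordinate of $s$. Note that $\zeta\le M$.

Say that a set of false parameters *plays $A$* at date $t$ if it is divided into $k$ groups, each with $\mu_t$-probability at least $1/k-3\epsilon$, and group $j$ forecasts $q_j^A$. Define *playing $B$* in the same way. By continuity of $\Phi$ and the remark after (3.1), we can fix $\epsilon\in(0,\frac12)$ so small that the next two statements hold. If a set plays $A$ and all other parameters copy, then

$$\log W_{t+1}-\log W_t\ge\xi(s_{t+1}).\tag{3.7}$$

If a set plays $B$ and all other false parameters forecast $q'$, then each of the latter satisfies

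$$\log w_{t+1}(\theta)-\log w_t(\theta)\ge\zeta(s_{t+1}).\tag{3.8}$$

A set can be divided as required whenever its probability is at least $1-2\epsilon$ and no member has probability above $\epsilon$. To see this, lay the members end to end as intervals, cut the total length into $k$ equal pieces, and assign each member to the piece containing its left endpoint. Each group then has probability at least $(1-2\epsilon)/k-\epsilon$.

**Constants.** Let $\pi>0$ be the probability that all partial sums of $\xi(s_1),\xi(s_2),\dots$ are nonnegative. Put $K=\log(1/\epsilon)+2M$. Choose integers $T,n,N$, in this order, so that:

1. $\frac\pi2\,T\,E^*\xi'>K$, where $\xi'=\zeta(s_1)$;
2. with probability at least $\pi/2$, the first $n$ partial sums of the $\xi$'s are nonnegative and the $n$-th is at least $4MT+\log(1/\epsilon)$;
3. $N\ge e^{M+2M(n+T)}/\epsilon$.

**Rounds.** Time is divided into rounds. A round starts at a date $\tau$ at which

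$$V_\tau\ge0\quad\text{and}\quad V_\tau\le\log w_\tau(\theta)\le V_\tau+M\ \text{ for all }\theta\ne\theta^*.\tag{3.9}$$

This holds at $\tau=0$. A round has up to four stages.

*Stage 1.* False parameters with $w_t(\theta)<\epsilon w_\tau(\theta)$ copy, and the remaining false parameters play $A$. The stage ends in failure as soon as $\xi(s_{\tau+1})+\dots+\xi(s_t)<0$. Otherwise it ends after $n$ periods, in success if this sum is at least $4MT+\log(1/\epsilon)$ and in failure if not. Let $\sigma$ be the date at which it ends.

*Stage 2.* This stage occurs only after a success, and it lasts $T$ periods. Call a false parameter a *follower* if $w_\sigma(\theta)\le e^{2MT}w_\tau(\theta)$, and a *leader* otherwise. The leaders play $B$ and the followers forecast $q'$.

*Stage 3.* For one period, all false parameters forecast the biased coin. Let $V$ be the value of $V_t$ afterwards.

*Stage 4.* Take the false parameters one at a time. As long as $\log w_t(\theta)>V+M$, the current parameter $\theta$ forecasts the biased coin and all others copy.

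After Stage 4 a new round starts if $V\ge0$. If $V<0$, all parameters copy forever. Groups are formed anew in each period. Since $\mu_t$ is a function of $s_1^t$, these instructions define $\ell_t(\cdot\mid\theta)$ recursively as a function of the history.

*Claim 1:* The divisions required in Stages 1 and 2 are possible.

By (3.9), for $\tau\le t\le\tau+n+T$ every parameter, including $\theta^*$, has $w_t\le e^{V_\tau+M+M(n+T)}$. Also $W_t\ge Ne^{V_\tau-M(n+T)}$. By the choice of $N$, every parameter has probability at most $\epsilon$. It remains to show that the false parameters that do not play have total probability at most $\epsilon$.

In Stage 1, argue by induction on $t$. If the stage has not ended, (3.7) gives $W_t\ge W_\tau$. So the false parameters that copy have probability at most $\epsilon W_\tau/W_t\le\epsilon$.

After a success, (3.7) gives $W_\sigma\ge e^{4MT}W_\tau/\epsilon$. Throughout Stage 2, therefore, $W_t\ge e^{3MT}W_\tau/\epsilon$, while the followers' weights sum to at most $e^{3MT}W_\tau$. This proves the claim.

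*Claim 2:* Stage 4 ends a.s., and at its end $V_t=V$ and $\log w_t(\theta)\le V+M$ for all false $\theta$.

While $\theta$ is the current parameter, $\mu_t(\theta)$ evolves exactly as in the coin problem, and all other weights are constant. By (3.6), $\log w_t(\theta)$ a.s. falls to $V+M$ or below. It then still exceeds $V$, because steps are at most $M$. Parameters that start the stage in $[V,V+M]$ do not move.

*Claim 3:* Let $Z$ be the sum of $\zeta$ over Stage 2, with $Z=0$ after a failure. Then $V\ge V_\tau+Z-K$.

In Stage 1 a parameter stops moving once its weight is below $\epsilon w_\tau(\theta)$, so its log weight falls by at most $\log(1/\epsilon)+M$. In Stage 3 it falls by at most $M$. This settles the case of failure. After a success, each follower gains at least $Z$ in Stage 2, by (3.8). Each leader gains more than $2MT$ in Stage 1 and loses at most $MT$ in Stage 2, and $MT\ge Z$. The claim follows.

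*Claim 4:* With positive probability there are infinitely many rounds.

The variable $Z-K$ is a fixed bounded function of the signals following $\tau$, and it is known by the end of the round. Its values in successive rounds are therefore i.i.d. (If the rounds stop, complete the sequence with independent copies.) Its mean is at least $\frac\pi2T\,E^*\zeta(s_1)-K>0$. So with positive probability all its partial sums are nonnegative. On that event, Claims 2 and 3 show that (3.9) a.s. holds again after every round.

*Claim 5:* The error $d_t$ is bounded away from zero in Stages 3 and 4.

In these stages $d_t$ is $\eta/2$ times the probability of the parameters forecasting the biased coin. In Stage 3 this probability is at least $1-\epsilon$. In Stage 4 the current parameter has log weight above $V+M\ge V_\tau+M-M(n+T+1)$. Each of the other $N$ parameters has log weight at most $V_\tau+M+M(n+T+1)$. So the current parameter has probability at least $(1+Ne^{2M(n+T+1)})^{-1}$.

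On the event in Claim 4, at most $n+T$ consecutive periods pass outside Stages 3 and 4. The lemma now follows from Claim 5. ∎

**Proof of Theorem 2.1:** Sufficiency in (a) and (b) follows from Lemma 3.1 and the Blackwell–Dubins theorem. Sufficiency in (c) is that theorem itself, since a Bayesian has $Q=\int P_\theta\,d\mu_0$. Necessity in (a) is Lemma 3.4. Given (a), necessity in (b) and (c) follows from two examples.

*Example 1: A power rule with $a>1$ fails in a countable problem with a grain of truth.*

Signals are pairs $(g,g')\in\{-1,1\}^2$, i.i.d. and uniform under $\theta^*$. Choose $\eta\in(0,1)$ with $(\frac{1+\eta}{1-\eta})^2<L$, and put $Z=\frac12[(1+\eta)^a+(1-\eta)^a]>1$. Choose $\eta'\in(0,\eta)$ with $\beta\equiv Z(1-\eta')^a>1$.

The false parameters are the pairs $(n,h)$ with $n\ge1$ and $h\in\{-1,1\}^n$. In period $t\le n$, parameter $(n,h)$ gives $(g,g')$ probability $\frac14(1+\eta h_tg)(1+\eta'g')$. Afterwards it copies. Let $\mu_0(\theta^*)=\frac12$, and let the parameters with index $n$ share probability $\frac1{2n(n+1)}$ equally.

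Put $G_t=\prod_{r\le t}Z(1+\eta'g_r')^a$, so that $G_{t+1}\ge\beta G_t$. Summing over $h$ shows that the odds of index $n$ against $\theta^*$ at date $t$ are $G_{\min(t,n)}/(n(n+1))$. The indices $n>t$ thus have total odds $G_t/(t+1)$. The remaining parameters, including $\theta^*$, have total odds at most

$$G_t\Big(\beta^{-t}+\sum_{n\le t}\frac{\beta^{-(t-n)}}{n(n+1)}\Big)=G_t\cdot O(t^{-2}).$$

Hence $m_t(g'=1)\to(1+\eta')/2$ on every path, and $\liminf d_t\ge\eta'/2$.

*Example 2: Every rule other than Bayes' fails in an absolutely continuous problem.*

Suppose that $\Phi(x,F)\ne x$ at some admissible pair. Approximate $F$ by a long list, append $x$, and divide the list by its mean. By continuity, this yields a simple $F'$, given by a list $(z_j)_{j\in\mathbb Z_k}$, with $\Phi(z_0,F')\ne z_0$.

Let $S=\mathbb Z_k$ and $\Theta=\mathbb Z_k^{\mathbb N}$, with the uniform product prior. In period $2n-1$, parameter $\theta$ gives signal $i$ probability $z_{i+\theta_n}/k$. In period $2n$ it forecasts $q$ if $s_{2n-1}+\theta_n=0$ and $\tilde q$ otherwise, where $q\neq\tilde q$ are close to uniform. Let $P^*=\int P_\theta\,d\mu_0$.

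Each update involves one coordinate of $\theta$. So $\mu_t$ remains a product measure, and $\theta_n$ is uniform until period $2n-1$. After that period the agent gives the event $\{s_{2n-1}+\theta_n=0\}$ probability $\Phi(z_0,F')/k$, while its Bayesian probability is $z_0/k$. Thus $d_{2n-1}$ equals the same positive constant for all $n$. ∎

**Proof of Theorem 2.2:** (a) If (2.5) holds, then $\int\varphi\,dF\le1$, so $\Phi\ge\varphi$ and (2.4) follows.

Conversely, (2.4) at $F=\delta_1$ is the lower bound in (2.5), and (2.4) at $x=1$ gives $\int\varphi\,dF\le1$ for all $F$. Apply the latter to $F=\epsilon\delta_x+(1-\epsilon)\delta_z$, where $z=1-\epsilon(x-1)/(1-\epsilon)$ and $\epsilon$ is small. Using the lower bound for $\varphi(z)$,
$$1\ge\epsilon\varphi(x)+(1-\epsilon)-c\epsilon(x-1)+O(\epsilon^2).$$
Divide by $\epsilon$ and let $\epsilon\to0$ to obtain the upper bound.

(b) Sufficiency follows from (a) and (2.8). For necessity, suppose that the learning inequality fails.

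*Case 1: $\int\varphi\,dF\le1$ for all $F$.* Then $\Phi\ge\varphi$. If $\varphi(x)\ge e^{c(1-1/x)}$ for some real $c$ and all $x$, then $c\ge0$ by (3.4), and so $c=0$. Beliefs then never change, and the rule fails in the coin problem.

Otherwise, apply the separation argument of Lemma 3.3(i) to pairs $(x,\delta_1)$. It gives $x<1<y$ in $(1/L,L)$ and $\lambda\in(0,1)$ such that $p=(\lambda x,(1-\lambda)y)$ and $q=(\lambda,1-\lambda)$ are probability vectors with
$$\sum_sp(s)\log\varphi\big(p(s)/q(s)\big)<0.$$
Let $p$ be the true parameter and $q$ the false one. The log odds of $p$ change by $\log\varphi(p(s)/m_t(s))-\log\varphi(q(s)/m_t(s))$, which tends to $\log\varphi(p(s)/q(s))$ as $\mu_t(p)\to0$. At or below some level of the odds, the increments are therefore bounded above by i.i.d. variables with negative mean. Start at that level. With positive probability the odds never exceed it and tend to zero, so that $m_t\to q$.

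*Case 2: $\int\varphi\,dF>1$ for some $F$.* We may take $F$ simple, given by $(z_j)_{j\in\mathbb Z_k}$. We use ever finer step densities, a device borrowed from the inconsistency example of Barron, Schervish and Wasserman [3].

Signals are triples $(i,g,u)\in\mathbb Z_k\times\{-1,1\}\times[0,1)$, uniform under $\theta^*$. The false parameters are the pairs $(n,h)$, where $n\ge1$ and $h:[0,1)\to\mathbb Z_k$ is constant on dyadic intervals of length $2^{-n}$. The density of $(n,h)$ relative to the truth is $z_{i+h(u)}(1+\eta g)$. The prior is as in Example 1. Choose $\eta>0$ so small that the likelihoods are narrow and that, for some $Z>1$,
$$\frac1k\sum_j\varphi\big(z_j(1\pm\eta)\big)>Z.$$

By the Borel–Cantelli lemma, a.s. for all large $t$ the points $u_1,\dots,u_t$ lie in distinct dyadic intervals of length $2^{-t}$. For such $t$, the values $h(u_1),\dots,h(u_t)$ are independent and uniform when $h$ is drawn uniformly from the parameters with index $t$. The odds of index $t$ against $\theta^*$ at date $t$ are therefore

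$$\frac1{t(t+1)}\prod_{r=1}^t\ \frac{\frac1k\sum_j\varphi\big(z_j(1+\eta g_r)/m_{r-1}(s_r)\big)}{\varphi\big(1/m_{r-1}(s_r)\big)}.\tag{3.10}$$

The forecast of $g$ shows that $d_t\ge\eta(1-\mu_t(\theta^*))/2$. So if $d_t\to0$, then $\mu_t(\theta^*)\to1$ and $m_{r-1}(s_r)\to1$. All but finitely many factors in (3.10) then exceed $Z$, and (3.10) tends to infinity. This contradicts $\mu_t(\theta^*)\to1$. Hence $d_t\to0$ has probability zero.

(c) For $\varphi(x)=\gamma+(1-\gamma)x$, the upper bound in (2.5) holds if and only if $c=1-\gamma$. The lower bound then says that $f(x)=\log\varphi(x)-(1-\gamma)(1-1/x)$ is nonnegative on $(1/L,L)$. We have $f(1)=0$ and

$$f'(x)=\frac{(1-\gamma)(x-1)(x+\gamma)}{x^2\varphi(x)}.$$

Condition (2.6) says that the limit of $f$ at $1/L$ is nonnegative.

If $\gamma\le-1$, then $f$ is strictly increasing on $(1/L,1)$, so both (2.5) and (2.6) fail. If $\gamma>-1$, then $f$ increases on $[1,L)$. On $(1/L,1]$ it either decreases, or first increases and then decreases. So $f\ge0$ throughout if and only if (2.6) holds.

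Finally, $\int\varphi\,dF=1$ for all $F$, and beliefs do change because $\gamma<1$. When (2.6) fails, Case 1 of (b) therefore supplies the two-parameter problem. ∎

**Proof of Theorem 2.3:** (a) By Lemma 3.1, only survival remains to be shown. Let there be $J$ traders, and let the aggregate endowment lie in $[\underline\omega,\overline\omega]$. At each date some trader $j$, possibly the agent, consumes at least $\underline\omega/J$. By (2.7),

$$u'(C_t)\le\frac1{\Lambda_t}\max_j\ \kappa_j\,u_j'(\underline\omega/J)\,\frac{Q^j(s_1^t)}{P^*(s_1^t)}.$$

Each ratio $Q^j/P^*$ is a nonnegative martingale, hence a.s. bounded, and $\Lambda_t$ is a.s. bounded away from zero. So $u'(C_t)$ is a.s. bounded, and $\liminf C_t>0$.

(b), (c) Use the problems of Lemma 3.4 and Example 1, respectively. In both, $\log\Lambda_t$ has bounded increments, and their conditional means are at most $-2d_t^2$ by Pinsker's inequality. On the event $\liminf\frac1t\sum_{r<t}d_r>0$, the martingale law of large numbers and the Cauchy–Schwarz inequality give $\limsup\frac1t\log\Lambda_t<0$ a.s.

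Let trader $j$ be the Bayesian. By Lemma 3.1, $Q^j/P^*$ has a positive limit a.s. On the event above, (2.7) therefore gives

$$u'(C_t)\ge\frac{\kappa_j\,u_j'(\overline\omega)}{\Lambda_t}\,\frac{Q^j(s_1^t)}{P^*(s_1^t)}\longrightarrow\infty,$$

and so $C_t\to0$. ∎
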